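# Necessary and sufficient conditions for transferring the Hahn-Banach extension property between reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $W$ be a Banach space ordered by a closed pointed convex cone, and let $U$ be a Banach space. The pair $(U,W)$ has the Hahn-Banach extension property if every continuous sublinear mapping from $U$ into $W$ has an exact continuous linear minorant at each point. We ask how this property depends on $U$ when $W$ is fixed. It passes from $U$ to $X$ whenever a bounded operator maps $U$ onto a dense subspace of $X$. We prove that on any set of reflexive spaces there is no other restriction, except that the property always holds in dimension at most one. In particular, for every $n\ge 1$ there is a space $W$ for which it holds exactly when $\dim U\le n$.

## 1 Introduction

Breckner, Hamel, Löhne and Tammer [4] study saddle points of vector-valued approximation problems by replacing a sublinear mapping $f:U\to W$ with its linear minorants. They assume throughout that $U$ is reflexive and that the pair $(U,W)$ has the Hahn-Banach extension property. Their sufficient conditions for this property, taken from Zowe [12], restrict both spaces. This raises the question of what the property can say about $U$.

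Many earlier results concern $W$ alone. Valadier [11] treated order complete lattices and Fel'dman [6] chain complete spaces; see also Borwein [3]. Németh [8] characterized the ranges for which all convex operators have directional minorants. The converse problem posed by Niculescu and Olteanu [9, Problem 1] also quantifies over all domains. Closest to our question are the results of Linke [7] and of Abramovich and Wickstead [1], where separability of the domain is used to obtain minorants or dominated extensions. We know of no earlier example that distinguishes two finite-dimensional domains of dimension at least two.

We answer the question for reflexive domains (Theorem 8). The property is inherited along operators with dense range and is trivial in dimension at most one. On any set of reflexive spaces, every pattern compatible with these two facts occurs for some $W$. Thus the property can break down at any prescribed finite or infinite dimension $\kappa\ge2$. For uncountable $\Gamma$ it can also distinguish $\ell_p(\Gamma)$ from $\ell_q(\Gamma)$, $1<p<q<\infty$.

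The space $W$ is built by adjoining missing minorants one at a time. Transfinite constructions of this kind are familiar from spaces of universal disposition [2]. The main work is to keep one particular minorant from ever appearing, in particular at limit stages.

## 2 Terminology and notations

All spaces are real. The letters $U,X,H$ denote Banach spaces, and $\dim U$ is the least cardinality of a set with dense linear span in $U$. We write $U\succeq X$ if some member of $\mathcal L(U,X)$, the space of bounded operators, has dense range.

An *ordered Banach space* is a Banach space $W$ with a closed pointed convex cone $K_W$. The cone is *normal* if there is a constant $C$ such that $0\le a\le b$ implies $\|a\|\le C\|b\|$.

For a continuous sublinear mapping $f:U\to W$ put
$$\partial f:=\{Y\in\mathcal L(U,W)\mid \forall u\in U:\ Yu\le f(u)\}.$$
An operator $Y\in\partial f$ *supports $f$ at $u_0$* if $Yu_0=f(u_0)$. The pair $(U,W)$ has the *Hahn-Banach extension property* if every continuous sublinear $f:U\to W$ is supported at every point. We then write $U\in\mathrm{HB}(W)$.

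Continuity of $f$ is assumed in [4, Section 3]. We include it in the definition because a discontinuous linear mapping has no continuous linear minorant. It suffices to check the points $u_0\neq0$. Every space of dimension at most one belongs to $\mathrm{HB}(W)$: take $Y(tu_0)=tf(u_0)$.

A *function space* on a set $T$ is a closed subspace of $\ell_\infty(T)$ that contains the constant function $\mathbf 1$, with the pointwise order. It is *pointwise closed* if it contains the pointwise limits of its bounded nets. A sublinear mapping $g$ into a function space is continuous if and only if $\|g(u)\|\le M\|u\|$ for some $M$. Every sublinear $h\le g$ then obeys the same bound, since $-g(-u)\le h(u)\le g(u)$.

For such a mapping $g$ and $u_0\in U$, the decreasing pointwise limit
$$g_{u_0}(u):=\lim_{\lambda\to\infty}\big(g(u+\lambda u_0)-\lambda g(u_0)\big)$$
defines a sublinear mapping $g_{u_0}:U\to\ell_\infty(T)$ with $g_{u_0}\le g$ and $g_{u_0}(\pm u_0)=\pm g(u_0)$. For linear $Y$,
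$$Y\text{ supports }g\text{ at }u_0\iff Y\le g_{u_0}.\tag{1}$$

If $T$ is a convex subset of a linear space, $A(T)$ denotes the pointwise closed function space of all bounded affine functions on $T$. A point $o\in T$ determines the seminorm
$$\|z\|_o:=\sup\{|z(t)|\mid t\in T,\ 2o-t\in T\}$$
on $A(T)$. From $z(t)+z(2o-t)=2z(o)$ we get
$$\|z\|_o\le 2z(o)\quad\text{whenever } z\ge0.\tag{2}$$

## 3 Formulation of the problem

Let $\mathfrak R$ be a set of reflexive Banach spaces. We consider the problem

$$(\mathrm Q)\qquad\text{Determine all sets }\ \mathfrak R\cap\mathrm{HB}(W),\ \text{ where } W \text{ is an ordered Banach space.}$$

This is also a question about saddle points. Given $f$ and $u_0$, consider minimizing $-xf(u_0)+f(xu_0)$ over $x\in[0,\infty[$ subject to $x\ge1$. This is an instance of the approximation problem in [4], with constant objective and a strictly feasible point. Its Lagrangean in the sense of [4] is
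$$L(x,Y,k)=k-x\big(f(u_0)-Yu_0+k\big),\qquad x\ge0,\quad Y\in\partial f,\quad k\in K_W.$$
The mapping $L(\cdot,Y,k)$ has a $K_W$-minimal value only if $k=0$ and $Yu_0=f(u_0)$. Conversely, in that case $(1,Y,0)$ is a $(K_W,0)$-saddle point. Hence all these problems have exact saddle points if and only if $U\in\mathrm{HB}(W)$.

## 4 A transfer theorem

The first lemma uses a standard device of converse results (compare [8]): monotone sequences are encoded as the slopes of a convex mapping.

**Lemma 1** *Let $W$ be an ordered Banach space. If $\mathrm{HB}(W)$ contains a space of dimension at least two, then $K_W$ is normal.*

**Proof.** The property passes to complemented subspaces, by composing with the projection and then restricting. So $\mathbb R^2\in\mathrm{HB}(W)$.

Let $p_0\le p_1\le\cdots$ and $q_0\ge q_1\ge\cdots$ satisfy $p_n\le q_n$. We first find $w$ with $p_n\le w\le q_n$ for all $n$. Put $c_k=q_{k-1}-q_k$ and $d_k=p_k-p_{k-1}$. Choose a decreasing sequence $\eta_k>0$ with $\sum\eta_k(\|c_k\|+\|d_k\|)<\infty$. The mappings
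$$f_N(t,s)=t^+q_N-t^-p_N+\sum_{k=1}^N\big[(t^+-\eta_ks)^+c_k+(t^--\eta_ks)^+d_k\big]$$
are sublinear, and $\|f_N(t,s)-f_{N-1}(t,s)\|\le\eta_N|s|(\|c_N\|+\|d_N\|)$. Their limit $f$ is therefore continuous and sublinear. It satisfies
$$f(0,1)=0,\qquad f(\eta_n,1)\le\eta_nq_n,\qquad f(-\eta_n,1)\le-\eta_np_n.$$
If $Y$ supports $f$ at $(0,1)$, then $w=Y(1,0)$ is as required.

Suppose that $K_W$ is not normal. Choose $0\le a_k\le b_k$ with $\sum\|b_k\|<\infty$ and $\|a_k\|\to\infty$, and put $r_n=\sum_{k>n}b_k$. For each $\xi\in\ell_\infty$ the first step gives $S\xi\in W$ with
$$\pm\Big(S\xi-\sum_{k\le n}\xi_ka_k\Big)\le\|\xi\|r_n\qquad(n\ge0).$$
An element $w$ with $\pm w\le Cr_n$ for all $n$ is zero. Hence $S$ is well defined and linear, and it maps the $k$-th unit vector to $a_k$. The inequalities $\pm S\xi\le\|\xi\|r_0$ show that $S$ has closed graph. So $S$ is bounded, which contradicts $\|a_k\|\to\infty$. ■

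**Theorem 2** *Let $W$ be an ordered Banach space. If $U\in\mathrm{HB}(W)$ and $U\succeq X$, then $X\in\mathrm{HB}(W)$.*

**Proof.** We may assume $\dim X\ge2$, so that $K_W$ is normal by Lemma 1. Let $f:X\to W$ be continuous and sublinear, let $x_0\ne0$, and let $R\in\mathcal L(U,X)$ have dense range. After composing $R$ with an automorphism of $X$, we have $x_0=Ru_0$ for some $u_0$.

Let $Y$ support $f\circ R$ at $u_0$. From $-f(-Ru)\le Yu\le f(Ru)$ and normality we get $\|Yu\|\le C\|Ru\|$. Thus $Y=Y'R$ with $Y'\in\mathcal L(X,W)$, and $Y'x_0=f(x_0)$. The inequality $Y'\le f$ extends from the range of $R$ to $X$ because $K_W$ is closed. ■

**Remark.** (i) A normal cone makes $\partial f$ bounded. So for $\dim U\ge2$ the boundedness hypothesis in Theorems 2 and 6 of [4] follows from the other hypotheses.

(ii) Every weakly compactly generated Banach space $X$ satisfies $U\succeq X$ for some reflexive $U$ [5]. Hence, if $\mathrm{HB}(W)$ contains all reflexive spaces, it contains all Banach spaces satisfying condition (A1) of [4].

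(iii) If $U$ is infinite-dimensional and $X$ is separable, then $U\succeq X$. Indeed, take a biorthogonal sequence $(u_n,\phi_n)$ with $\|\phi_n\|=1$ and a dense sequence $(x_n)$ in the unit ball of $X$, and put $Ru=\sum2^{-n}\phi_n(u)x_n$. For separable domains the property thus depends only on the dimension.

## 5 Construction of the range space

The following lemma is known. Its proof is the method of Fel'dman [6].

**Lemma 3** *Let $A$ be a pointwise closed function space on $T$, and let $g:U\to A$ be continuous and sublinear. Then $g$ is supported at every point, and $\partial g$ is compact for pointwise convergence on $U\times T$. Moreover, for $t\in T$, every linear functional $\phi\le g(\cdot)(t)$ equals $Y(\cdot)(t)$ for some $Y\in\partial g$.*

**Proof.** Chains of sublinear mappings $U\to A$ below $g_{u_0}$ have pointwise infima of the same kind. By Zorn's lemma there is a minimal such mapping $h$. Minimality gives $h=h_u$, and so $h(-u)=-h(u)$, for every $u$. Hence $h$ is linear, and it supports $g$ at $u_0$ by (1).

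Compactness follows from Tychonoff's theorem. The set $\{Y(\cdot)(t)\mid Y\in\partial g\}$ is then convex and weak\* compact, and its support function is $g(\cdot)(t)$. The separation theorem gives the last assertion. ■

We need the last assertion in certain subspaces that are not pointwise closed. We use the following facts from Choquet theory [10, Section 4]. Every point of a compact convex set in a locally convex Hausdorff space is the barycentre of a maximal Radon probability measure $m$. For such a measure and every continuous function $q$ one has $\int(\hat q-q)\,dm=0$, where $\hat q$ is the infimum of the continuous affine majorants of $q$.

**Lemma 4** *Let $T$ be convex, let $o\in T$, and let $Z$ be a linear subspace of $A(T)$ that is closed for $\|\cdot\|_o$. Let $g:U\to Z$ be continuous and sublinear, and let $\phi\le g(\cdot)(o)$ be linear. Then there is a bounded linear $Y:U\to Z$ with $Y\le g$ and $Y(\cdot)(o)=\phi$.*

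**Proof.** Put $p=g(\cdot)(o)$, and give $C=\partial p\subseteq U^*$ the weak\* topology. Let $\mathcal Y$ be the set of linear minorants of $g$ with values in $A(T)$. By Lemma 3, $\rho(Y')=Y'(\cdot)(o)$ defines a continuous surjection of the compact set $\mathcal Y$ onto $C$.

Choose a maximal measure $m$ on $C$ with barycentre $\phi$, and a Radon probability measure $\tilde m$ on $\mathcal Y$ whose image under $\rho$ is $m$. Define
$$(Yu)(t)=\int (Y'u)(t)\,d\tilde m(Y').$$
Then $Y\in\mathcal Y$ and $\rho(Y)=\phi$. Fix $u\in U$. We have to show that $Yu\in Z$.

For $w\in U$ and $\psi\in C$ put
$$z_w=g(w+u)-g(w)\in Z,\qquad d_w(\psi)=p(w+u)+p(w)-\psi(2w+u)\ge0.$$
For $Y'\in\mathcal Y$, the function $Y'u-z_w$ is the difference of the nonnegative functions $g(w)-Y'w$ and $g(w+u)-Y'(w+u)$. By (2),
$$\|Y'u-z_w\|_o\le2d_w(\rho(Y')).\tag{3}$$

Let $d=\inf_wd_w$. The minimax theorem gives
$$d(\psi)=\max_{\psi_1,\psi_2\in C}\ \inf_{w\in U}\big[\psi_1(w+u)+\psi_2(w)-\psi(2w+u)\big]=\max\{\eta(u)\mid\psi\pm\eta\in C\}.$$
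For $q(\psi)=\psi(u)^2$ it follows that $\hat q\ge q+d^2$. Hence $\int d\,dm=0$.

The finite minima of the continuous functions $d_w$ form a downward directed family with infimum $d$, and $m$ is a Radon measure. So for $\varepsilon>0$ there are $w_1,\dots,w_n$ with $\int\min_kd_{w_k}\,dm<\varepsilon$. Partition $C$ into Borel sets $C_k$ such that the minimum equals $d_{w_k}$ on $C_k$. Integrating (3) over the sets $\rho^{-1}(C_k)$ yields
$$\Big\|Yu-\sum_km(C_k)z_{w_k}\Big\|_o\le2\varepsilon.$$
Since $Z$ is closed for this seminorm, $Yu\in Z$. ■

For the rest of this section, $H\ne\{0\}$ is reflexive and $V$ is the closed unit ball of $H^*$. Let $E$ be the space of bounded functions on $V$ whose odd part is linear. Thus $e\in E$ if there is a vector $Je\in H$ with
$$e(v)-e(-v)=2v(Je)\qquad(v\in V).$$
By reflexivity, $E$ is a pointwise closed function space, and $J\in\mathcal L(E,H)$. Define the sublinear mapping $G:H\to E$ by $G(x)(v)=|v(x)|$. Its minorants are rigid in the following sense:
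$$Y\in\partial G\ \Longrightarrow\ JY=c\,\mathrm{id}_H\ \text{ for some }c\in\mathbb R.\tag{4}$$
Indeed, $v(x)=0$ implies $(Yx)(\pm v)=0$, and hence $v(JYx)=0$. So $JYx\in\mathbb Rx$ for every $x$, and such an operator is scalar.

**Lemma 5** *Let $\mathfrak U$ be a set of Banach spaces, none of which satisfies $U\succeq H\times\mathbb R$. Then there are a function space $Z$, a positive operator $\pi\in\mathcal L(Z,E)$ with $\pi\mathbf 1=\mathbf 1$, and a sublinear mapping $\tilde G:H\to Z$ with $\|\tilde G(x)\|\le\|x\|$ and $\pi\tilde G=G$, such that:*

*(i) if $U\in\mathfrak U$, $g:U\to Z$ is continuous and sublinear, and $y$ supports $\pi g$ at $u_0\neq0$, then $y=\pi Y$ for some $Y$ that supports $g$ at $u_0$;*

*(ii) $J\pi Y=0$ for every $Y\in\partial\tilde G$.*

**Proof.** We may assume $\mathbb R\in\mathfrak U$. Fix $v_0\in V\setminus\{0\}$.

*Step 1: the stages.* By recursion on the ordinal $\alpha$ we define a convex set $T_\alpha$, a function space $Z_\alpha\subseteq A(T_\alpha)$ and an operator $\pi:A(T_\alpha)\to E$. A *task at stage $\alpha$* is a triple $(U,g,y)$ such that

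- $U\in\mathfrak U$ and $g:U\to Z_\alpha$ is continuous and sublinear;
- $g(u_0)+g(-u_0)=0$ for some $u_0\ne0$;
- $y\in\partial(\pi g)$.

At each stage $\beta$ one task $(U_\beta,g_\beta,y_\beta)$ is selected. The order of selection is specified in Step 4.

Let $T_0$ be the set of finitely supported probability measures on $V$. Let $T_\alpha$ consist of all
$$t=\big(t_0,(\psi_\beta)_{\beta<\alpha}\big)\in T_0\times\prod_{\beta<\alpha}U_\beta^*$$
such that, for every $\beta<\alpha$, the truncation $t|\beta$ belongs to $T_\beta$ and
$$\psi_\beta(u)\le g_\beta(u)(t|\beta)\qquad(u\in U_\beta).\tag{5}$$
These inequalities are affine in $t$, so $T_\alpha$ is convex. For $v\in V$ put
$$i_\alpha(v)=\Big(\tfrac12(\delta_v+\delta_{-v}),\ \big(y_\beta(\cdot)(v)\big)_{\beta<\alpha}\Big),\qquad o_\alpha=\tfrac12\big(i_\alpha(v_0)+i_\alpha(-v_0)\big),$$
and define $\pi z=z\circ i_\alpha$. The inequalities $y_\beta\le\pi g_\beta$ show that $i_\alpha(v)\in T_\alpha$.

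The difference $i_\alpha(v)-i_\alpha(-v)=(0,(2v\circ Jy_\beta)_{\beta<\alpha})$ is linear in $v$. Every affine function on $T_\alpha$ extends to an affine function on the ambient linear space. Hence, for $z\in A(T_\alpha)$, the odd part of $\pi z$ is linear and bounded, and so $\pi z\in E$.

For $\beta<\alpha$ define the linear mapping $Q_\beta:U_\beta\to A(T_\alpha)$ by $(Q_\beta u)(t)=\psi_\beta(u)$. These functions are bounded by (5). Let $Z_\alpha$ be the $\|\cdot\|_{o_\alpha}$-closure in $A(T_\alpha)$ of the span of the *generators*
$$t\mapsto z(t_0)\quad(z\in A(T_0))\qquad\text{and}\qquad Q_\beta u\quad(\beta<\alpha,\ u\in U_\beta).$$
Finally, put $\tilde G(x)(t)=\int|v(x)|\,dt_0(v)$. Then $\tilde G$ is sublinear, $\|\tilde G(x)\|\le\|x\|$ and $\pi\tilde G=G$.

*Step 2: projections onto earlier stages.* By Lemma 4 there is a linear $Y_\beta:U_\beta\to Z_\beta$ with $Y_\beta\le g_\beta$ and
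$$Y_\beta(\cdot)(o_\beta)=\tfrac12\big(y_\beta(\cdot)(v_0)+y_\beta(\cdot)(-v_0)\big).\tag{6}$$
For $\beta\le\alpha$, extend each point of $T_\beta$ to a point $t\in T_\alpha$ by the recursion
$$\psi_\gamma=Y_\gamma(\cdot)(t|\gamma)\qquad(\beta\le\gamma<\alpha).$$
This defines an affine right inverse $s_{\beta\alpha}:T_\beta\to T_\alpha$ of the truncation. By (6) it maps $o_\beta$ to $o_\alpha$.

Composition with the truncation therefore embeds $A(T_\beta)$ in $A(T_\alpha)$ and preserves the order, the norm, the seminorm and $\pi$. We regard this embedding as an inclusion. Then $Z_\beta\subseteq Z_\alpha$, a task remains a task at all later stages, and
$$Q_\beta\le g_\beta,\qquad\pi Q_\beta=y_\beta.\tag{7}$$

The formula $P_\beta z=z\circ s_{\beta\alpha}$ defines a positive projection of $A(T_\alpha)$ onto $A(T_\beta)$. It is compatible with the inclusions and does not increase the seminorm. We claim that
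$$P_\beta(Z_\alpha)\subseteq Z_\beta.\tag{8}$$
It suffices to check the generators, and we use induction on $\alpha$. The generators of $Z_\beta$ are fixed by $P_\beta$. For $\beta\le\gamma<\alpha$ we have $P_\beta Q_\gamma u=P_\beta Y_\gamma u$ with $Y_\gamma u\in Z_\gamma$, so the induction hypothesis applies.

If $\alpha$ is a limit ordinal, each generator of $Z_\alpha$ is fixed by $P_\beta$ for all sufficiently large $\beta<\alpha$. Hence
$$\lim_{\beta\uparrow\alpha}\|z-P_\beta z\|_{o_\alpha}=0\qquad(z\in Z_\alpha).\tag{9}$$

*Step 3: assertion (ii) holds at every stage.* We use induction on $\alpha$. For $\alpha=0$ all functions $\pi z$ are even, so $J\pi=0$.

Let $\alpha>0$, and let $Y:H\to Z_\alpha$ be linear with $Y\le\tilde G$. By (4), $J\pi Y=c\,\mathrm{id}_H$. For $\beta<\alpha$ we have $P_\beta Y\le\tilde G$. So (8) and the induction hypothesis give $J\pi P_\beta Y=0$, that is,
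$$J\pi(Yx-P_\beta Yx)=cx\qquad(x\in H,\ \beta<\alpha).\tag{10}$$

Suppose first that $\alpha$ is a limit ordinal. The points $i_\alpha(\pm v_0)$ have midpoint $o_\alpha$, so $|v_0(J\pi z)|\le\|z\|_{o_\alpha}$ for all $z$. By (9) and (10), $c\,v_0(x)=0$ for all $x$. Thus $c=0$.

Now let $\alpha=\beta+1$, and put
$$D=J(y_\beta-\pi Y_\beta)\in\mathcal L(U_\beta,H).$$
Choose $u_0\neq0$ with $g_\beta(u_0)+g_\beta(-u_0)=0$. All linear minorants of $\pi g_\beta$ agree at $u_0$, so $Du_0=0$. If $\phi_0\in U_\beta^*$ satisfies $\phi_0(u_0)=1$, the operator $u\mapsto(Du,\phi_0(u))$ has range $D(U_\beta)\times\mathbb R$. By the hypothesis on $\mathfrak U$ this range is not dense. Hence $v\circ D=0$ for some $v\in V\setminus\{0\}$.

The vector $i_\alpha(v)-s_{\beta\alpha}(i_\beta(v))$ vanishes except in its last coordinate, which is $(y_\beta-\pi Y_\beta)(\cdot)(v)$. Since $v\circ D=0$, this vector does not change when $v$ is replaced by $-v$. For every $z\in A(T_\alpha)$ we conclude that
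$$(z-P_\beta z)(i_\alpha(v))=(z-P_\beta z)(i_\alpha(-v)).$$
This says that $v(J\pi(z-P_\beta z))=0$. By (10), $c\,v(x)=0$ for all $x$, and again $c=0$.

*Step 4: selection of the tasks.* Let $\theta$ be a regular cardinal larger than the cardinality of every $U\in\mathfrak U$. We proceed in $\theta$ rounds. In each round we well-order the nonempty set of tasks available at its beginning and select them one after another. The total length $\Omega$ of the construction has cofinality $\theta$. Put
$$Z=\bigcup_{\alpha<\Omega}Z_\alpha\subseteq A(T_\Omega).$$
Every subset of $Z$ of cardinality less than $\theta$ lies in one $Z_\alpha$ with $\alpha<\Omega$. In particular, $Z$ is norm closed. Since $Z\subseteq Z_\Omega$, Step 3 proves (ii).

Let $U,g,y,u_0$ be as in (i). The range of $g$ lies in some $Z_\alpha$ with $\alpha<\Omega$. By (2), the decreasing limit that defines $g_{u_0}(u)$ converges for $\|\cdot\|_{o_\alpha}$. So $g_{u_0}$ also takes its values in $Z_\alpha$. By (1),
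$$y\le(\pi g)_{u_0}=\pi g_{u_0}.$$
Thus $(U,g_{u_0},y)$ is a task, and it is selected at some stage $\beta<\Omega$. By (7) and (1), $Y=Q_\beta$ satisfies (i). ■

The mapping $G$ is a pointwise limit of convex mappings whose derivative at the origin has $c=1$ in (4).

**Lemma 6** *There are convex mappings $F_n:H\to E$ and numbers $0<\delta_n\le1$ such that, for all $x\in H$ and $v\in V$,*
$$|F_n(x)(v)-v(x)|\le4\|x\|^{1+\delta_n}\qquad\text{and}\qquad\lim_{n\to\infty}F_n(x)(v)=|v(x)|.\tag{11}$$

**Proof.** Put $\varepsilon=1/n$ and $\delta=\delta_n=\varepsilon^2/8$. On $[-1,1]$ define
$$\chi(\tau)=2\tau^++\varepsilon(1+\tau^2),\qquad\mu=\chi^{1/(1+\delta)}.$$
For $\tau\neq0$ we have $\chi\chi''\ge2\varepsilon^2\ge\delta(\chi')^2$, and hence $\mu''\ge0$. At $0$ the derivative jumps upwards. So $\mu$ is convex. Moreover, $\tau\chi'\ge0$ and $\chi-\tau\chi'=\varepsilon(1-\tau^2)\ge0$, which gives $\mu-\tau\mu'\ge0$.

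Consequently $(r,\sigma)\mapsto r\mu(\sigma/r)$, with value $0$ at the origin, is sublinear on $\{|\sigma|\le r\}$ and nondecreasing in $r$. It follows that $x\mapsto\|x\|\mu(-v(x)/\|x\|)$ is nonnegative and sublinear. Its power with exponent $1+\delta$ is convex. Therefore
$$F_n(x)(v):=v(x)+\|x\|^{1+\delta}\chi\big(-v(x)/\|x\|\big),\qquad F_n(0):=0,$$
is convex in $x$. Its odd part in $v$ is $(1-\|x\|^\delta)v(x)$, so $F_n(x)\in E$. Finally, (11) follows from $0\le\chi\le4$ and from $\chi(\tau)\to2\tau^+$ as $n\to\infty$. ■

## 6 Necessary and sufficient conditions

**Theorem 7** *Let $X$ be a reflexive Banach space with $\dim X\ge2$. Let $\mathfrak U$ be a set of Banach spaces, none of which satisfies $U\succeq X$. Then there is a function space $W$ such that $\mathfrak U\subseteq\mathrm{HB}(W)$ and $X\notin\mathrm{HB}(W)$.*

**Proof.** Up to isomorphism, $X=H\times\mathbb R$ with $H\neq\{0\}$ reflexive. Take $Z,\pi,\tilde G$ from Lemma 5 and a free ultrafilter $\mathcal F$ on $\mathbb N$. Define
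$$W=\Big\{((e_n),z)\in\ell_\infty(E)\times Z\ \Big|\ \forall v\in V:\ \lim_{\mathcal F}e_n(v)=(\pi z)(v)\Big\}.$$
This is a function space on the disjoint union of $\mathbb N\times V$ and $T_\Omega$.

*The members of $\mathfrak U$.* Let $U\in\mathfrak U$, let $f=((f_n),g):U\to W$ be continuous and sublinear, and let $u_0\ne0$. By Lemma 3, each $f_n$ is supported at $u_0$ by some $Y_n$, and these operators are uniformly bounded. Their pointwise limit $y$ along $\mathcal F$ takes its values in $E$ and supports $\pi g$ at $u_0$. Lemma 5(i) gives an operator $Y$ that supports $g$ at $u_0$ and satisfies $\pi Y=y$. Then $((Y_n),Y)$ maps into $W$ and supports $f$ at $u_0$.

*The space $X$.* By Lemma 6,
$$F(x)=\big((F_n(x)),\tilde G(x)\big)$$
defines a convex mapping $F:H\to W$ with $F(0)=0$ and $\|F(x)\|\le18$ for $\|x\|\le2$. Put
$$\Phi(x,r)=rF(x/r)+54\,r\,\mathbf 1\quad(r>0),\qquad\Phi(0,0)=0.$$
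This mapping is sublinear on its domain. It is also nondecreasing in $r$ for $r\ge\|x\|$. Indeed, it is convex in $r$, and its difference quotient between $r/2$ and $r$ is
$$2F(x/r)-F(2x/r)+54\cdot\mathbf 1\ge0.$$
Hence $f(x,s)=\Phi\big(x,\max\{s,\|x\|\}\big)$ is sublinear on $X$. It is bounded on bounded sets, and so continuous.

Suppose that $Y$ supports $f$ at $(0,1)$, and write $Y(x,0)=((Y_nx),\tilde Yx)$. For $\|x\|\le1$,
$$Y(x,0)\le f(x,1)-f(0,1)=F(x).$$
The estimate in (11) forces $(Y_nx)(v)=v(x)$ for all $n,x,v$. By the definition of $W$ we get $(\pi\tilde Yx)(v)=v(x)$, that is, $J\pi\tilde Y=\mathrm{id}_H$. On the other hand, $\tilde Y\le\tilde G$ on the unit ball, and hence everywhere. This contradicts Lemma 5(ii). ■

We can now solve problem (Q).

**Theorem 8** *Let $\mathfrak R$ be a set of reflexive Banach spaces, and let $\mathfrak U\subseteq\mathfrak R$. There is an ordered Banach space $W$ with $\mathfrak U=\mathfrak R\cap\mathrm{HB}(W)$ if and only if*

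*(i) every member of $\mathfrak R$ of dimension at most one belongs to $\mathfrak U$, and*

*(ii) $U\in\mathfrak U$, $X\in\mathfrak R$ and $U\succeq X$ imply $X\in\mathfrak U$.*

*In that case $W$ can be chosen as a function space, so that its cone is normal and has interior points.*

**Proof.** *Necessity.* Condition (i) was noted in Section 2, and (ii) is Theorem 2.

*Sufficiency.* If $\mathfrak U=\mathfrak R$, take $W=\mathbb R$. Otherwise, for each $X\in\mathfrak R\setminus\mathfrak U$, Theorem 7 gives a function space $W_X$ with $\mathfrak U\subseteq\mathrm{HB}(W_X)$ and $X\notin\mathrm{HB}(W_X)$. Let $W$ be the $\ell_\infty$-sum of these spaces.

For $U\in\mathfrak U$, supporting operators can be chosen in each coordinate, and they are uniformly bounded. So $U\in\mathrm{HB}(W)$. For $X\in\mathfrak R\setminus\mathfrak U$, a sublinear mapping $X\to W_X$ that is unsupported at some point remains so in $W$, because the coordinate projection onto $W_X$ is positive. ■

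**Corollary 9** *The following assertions hold.*

*(j) For every cardinal $\kappa\ge2$ there is a function space $W$ such that a reflexive space $U$ belongs to $\mathrm{HB}(W)$ if and only if $\dim U<\kappa$. For $\kappa\le\aleph_0$ this equivalence holds for all Banach spaces $U$.*

*(jj) Let $\Gamma$ be uncountable and $1<q<\infty$. There is a function space $W$ such that, for $1<p<\infty$, we have $\ell_p(\Gamma)\in\mathrm{HB}(W)$ if and only if $p\ge q$.*

**Proof.** (j) Let $\mathfrak R$ be a set of representatives of the isomorphism classes of reflexive spaces of dimension at most $\kappa$. Since $U\succeq X$ implies $\dim X\le\dim U$, Theorem 8 applies to the members of dimension less than $\kappa$.

A reflexive space and its dual have the same dimension. So a reflexive $U$ with $\dim U>\kappa$ has a quotient of dimension $\kappa$, namely the dual of a closed subspace of $U^*$ of that dimension. Theorem 2 then excludes $U$ from $\mathrm{HB}(W)$. If $\kappa\le\aleph_0$, Remark (iii) after Theorem 2 excludes every infinite-dimensional Banach space.

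(jj) If $r<p$, every bounded operator $\ell_p(\Gamma)\to\ell_r(\Gamma)$ is compact by Pitt's theorem, and so has separable range. Thus $\ell_p(\Gamma)\succeq\ell_r(\Gamma)$ implies $r\ge p$, and Theorem 8 applies. ■

**Remark.** (i) By (j), $U_1,U_2\in\mathrm{HB}(W)$ does not imply $U_1\times U_2\in\mathrm{HB}(W)$, whichever nonzero finite-dimensional spaces $U_1,U_2$ are prescribed. Also, for each $n\ge1$ there is an objective space $W$ such that all problems of Section 3 with $U=\mathbb R^n$ have exact saddle points, while one with $U=\mathbb R^{n+1}$ has none.

(ii) The spaces $W$ constructed here are very large, and we do not determine how small they can be made. Reflexivity of $X$ was used to keep the values of $J$ in $H$. We leave open whether Theorem 7 holds for every Banach space $X$ with $\dim X\ge2$.
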